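# Local Identifiability of Mixtures of Separable Dictionaries: A Short Proof without Covering Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work revisits the local identifiability of dictionaries that are sums of a few Kronecker products. Ghassemi, Shakeri, Sarwate, and Bajwa showed that, given enough samples, the dictionary learning objective has a local minimum near such a generating dictionary. A short, self-contained proof of their theorem is given here under the same hypotheses. It bounds the excess loss of each sample from below by an explicit quadratic polynomial and concentrates the coefficients of that polynomial. The argument applies to every closed class of dictionaries, and it removes the parameter count and the logarithmic factors from the sample complexity.

## I. Introduction

Dictionary learning (DL) seeks a matrix $D\in\mathbb R^{m\times p}$ such that each data sample is close to a combination of a few of its columns. For tensor data, such as videos and hyperspectral images, an unstructured dictionary has very many parameters. The *low separation rank* (LSR) model of Ghassemi et al. [1] economizes by writing $D$ as a sum of $r$ Kronecker products of small $m_n\times p_n$ matrices.

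A basic question about this model is *local identifiability*: does the empirical objective have a local minimum within distance $\rho$ of the generating dictionary? The main theorem of [1], its Theorem 2, says that it does, given a number of samples proportional to $p^2\,r\sum_n m_np_n$ up to logarithms. Its proof combines a population bound of Gribonval, Jenatton, and Bach [2], a uniform convergence theorem [3], and covering numbers for three dictionary classes. In this paper we give a direct proof that needs none of these results.

### A. Main Contributions

Our first contribution is a quadratic lower bound on the excess loss of a single sample. We obtain it by completing a square at the sparse code of the *true* dictionary. Its coefficients therefore do not depend on the candidate dictionary, and its mean is a second-moment computation. No projector or matrix inverse has to be perturbed.

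Our second contribution is to deduce the finite-sample result from the same polynomial. Its coefficients form one bounded random vector, so one concentration inequality controls all candidate dictionaries together. This replaces uniform convergence of the loss and every covering argument.

The outcome, Theorem 2, holds for any closed constraint set and has no factor $r\sum_n m_np_n$. Corollary 1 recovers the main theorem of [1] with an explicit constant. Beyond elementary analysis and linear algebra, we use only McDiarmid's inequality.

### B. Relation to Prior Work

The closest analyses are those of Jenatton, Gribonval, and Bach [2], [4]. From them we take three ideas: comparing the objective on a sphere with its value at the center, fixing the signs of the sparse code, and averaging diagonal and off-diagonal terms separately over the random support. They solve the sign-fixed problem in closed form at each candidate dictionary. They then control the resulting projectors and inverse Gram matrices through a trigonometric parametrization of the dictionaries. Shakeri et al. [5] extend that approach to Kronecker products. Our Lemmas 3 and 4 replace this perturbation analysis.

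Lemma 2 is the classical Lasso optimality argument of Fuchs [6] and Tropp [7], which was applied to perturbed dictionaries in [2]. We include a short proof. Obtaining dimension-free bounds by writing quadratic terms as inner products is also a known device, used by Maurer and Pontil [8] for the generalization error of coding schemes. The closedness of the constraint sets and the two reductions in Section IV are due to [1].

### C. Organization

Section II states the problem. Section III proves identifiability for the rank-constrained problem, and Section IV transfers it to the two tractable formulations. The lemmas are proved in the Appendix.

## II. Preliminaries and Problem Statement

**Notation and Definitions:** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$, and they extend entrywise to tuples of matrices. The $j$th column of $D$ is $d_j$, and $D_J$ consists of the columns indexed by $J$. The matrix $\operatorname{off}(M)$ is $M$ with its diagonal set to zero.

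Let $\mathcal D$ be the compact set of $m\times p$ matrices with unit-norm columns. The cumulative coherence of $D\in\mathcal D$ is
$$\mu_s(D)=\max_{|I|\le s}\ \max_{j\notin I}\|D_I^Td_j\|_1 .$$
By Gershgorin's theorem, for $|J|=s$ the eigenvalues of $D_J^TD_J$ lie within $\mu_s(D)$ of $1$.

**Dictionary Learning Setup:** For $\lambda>0$ and samples $y_1,\dots,y_L$, the loss, the statistical risk, and the empirical risk are
$$f_y(D)=\min_{w\in\mathbb R^p}\tfrac12\|y-Dw\|^2+\lambda\|w\|_1,\qquad f_{\mathcal P}=\mathbb E f_y,\qquad F_Y=\frac1L\sum_{l=1}^Lf_{y_l}.$$
The risks are minimized over a constraint set $\mathcal C\subseteq\mathcal D$.

**Dictionary Learning for Tensor Data:** Let $m=\prod_{n=1}^Nm_n$ and $p=\prod_{n=1}^Np_n$. For subdictionaries $D_n^k\in\mathbb R^{m_n\times p_n}$, put
$$\Psi\big((D_n^k)\big)=\sum_{k=1}^r D_1^k\otimes\cdots\otimes D_N^k. \tag{1}$$
The set $\mathcal K^{N,r}$ consists of the members of $\mathcal D$ of this form. Its subset ${}^c\mathcal K^{N,r}$ consists of those with a representation (1) in which every term has Frobenius norm at most $c$. The main theorem of [1] concerns $\mathcal K^{N,1}$, $\mathcal K^{2,r}$, and ${}^c\mathcal K^{N,r}$.

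## III. Identifiability in the Rank-constrained LSR-DL Problem

**Generative Model:** Fix $D^0\in\mathcal D$. The samples are independent copies of
$$y=D^0_Jx+\epsilon,$$
where $J$ is a uniformly random $s$-element subset of $\{1,\dots,p\}$ and $x\in\mathbb R^s$ holds the nonzero coefficients. Write $\omega=\operatorname{sgn}(x)$, $\theta=s/p$, $\mu=\mu_s(D^0)$, and $\mathbb E_J=\mathbb E[\,\cdot\mid J]$. The hypotheses are those of [1], where $\sigma^2$, $a$, and $\tau^2$ are denoted $\mathbb E\{x^2\}$, $\mathbb E\{|x|\}$, and $\mathbb E\{\epsilon^2\}$.

**Assumption 1 (Coefficients).** We have $\mathbb E_Jxx^T=\sigma^2I$, $\mathbb E_J\omega\omega^T=I$, and $\mathbb E_J\omega x^T=aI$. Almost surely, $\|x\|\le M_x$ and $\min_j|x_j|\ge\underline x>0$.

**Assumption 2 (Noise).** We have $\mathbb E_J\epsilon\epsilon^T=\tau^2I$ and $\mathbb E_Jx\epsilon^T=\mathbb E_J\omega\epsilon^T=0$. Almost surely, $\|\epsilon\|\le M_\epsilon$.

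Let $M_y$ be any almost sure bound on $\|y\|$. Set $\bar\lambda=\lambda/a$ and
$$C_{\min}=24\frac{a^2}{\sigma^2}(\|D^0\|+1)^2\,\theta\,\|(D^0)^TD^0-I\|_F,\qquad C_{\max}=\frac{2a}{7M_x}(1-2\mu).$$

**Assumption 3 (Parameters and radius).** We have $\lambda\le\underline x/4$, $\theta(\|D^0\|+1)^2\le1/16$, and $\mu\le1/4$. The radius $\rho$ satisfies
$$\bar\lambda C_{\min}<\rho<\bar\lambda C_{\max},\qquad \frac{M_\epsilon}{M_x}<\frac72(\bar\lambda C_{\max}-\rho). \tag{2}$$

The remaining conditions listed in [1] follow from (2). Assumptions 1–3 are in force from now on. They give at once
$$M_\epsilon+\tfrac72\rho M_x<\lambda(1-2\mu),\qquad M_x\ge4\lambda\sqrt s,\qquad 4\lambda\le a\le\sigma. \tag{3}$$
We will also use
$$\sqrt s\,\rho<\frac{1-2\mu}{14},\qquad \tau\le\frac\lambda4\le\frac\sigma{16}. \tag{4}$$
The first bound follows from (3). For the second, $p=\|D^0\|_F^2\le m\|D^0\|^2\le mp/16$ gives $m\ge16$, while $m\tau^2=\mathbb E\|\epsilon\|^2\le\lambda^2$.

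**Our Approach:** We show that the risk exceeds its value at $D^0$ everywhere on
$$\mathcal S_\rho=\{D\in\mathcal D:\|D-D^0\|_F=\rho\}.$$
This statement does not involve $\mathcal C$. The constraint set enters only through compactness, which we treat first.

### A. Compactness of the Constraint Sets

**Lemma 1.**

1. *The sets $\mathcal K^{N,1}$, $\mathcal K^{2,r}$, and ${}^c\mathcal K^{N,r}$ are closed, and $f_{\mathcal P}$ and $F_Y$ are continuous on $\mathcal D$.*
2. *Let $\mathcal C\subseteq\mathcal D$ be closed and contain $D^0$. If $F$ is continuous on $\mathcal D$ and $F>F(D^0)$ on $\mathcal S_\rho$, then $F|_{\mathcal C}$ has a local minimizer $D^*$ with $\|D^*-D^0\|_F<\rho$.*

### B. Asymptotic Analysis for Dictionary Identifiability

Fix a sample that satisfies the almost sure bounds above. For $w\in\mathbb R^s$, define the sign-fixed objective
$$\psi_D(w)=\tfrac12\|y-D_Jw\|^2+\lambda\omega^Tw .$$
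Near $D^0$, this quadratic function computes the loss.

**Lemma 2.** *Let $D\in\mathcal D$ and $\|D-D^0\|_F\le\rho$. Then $\mu_s(D)\le1/3$, the minimizer of $\psi_D$ has sign vector $\omega$, and $f_y(D)=\min\psi_D$.*

Put $A=D^0_J$. Let $z$ minimize $\psi_{D^0}$, and let $v=y-Az$ be the residual. Stationarity, Lemma 2, and $\mu\le1/4$ give, respectively,
$$A^Tv=\lambda\omega,\qquad \omega^Tz=\|z\|_1,\qquad \tfrac34I\preceq A^TA\preceq\tfrac54I. \tag{5}$$
For $\Delta\in\mathbb R^{m\times p}$, define a linear map $T$ into $\mathbb R^s$ and a quadratic polynomial $q$ by
$$T\Delta=A^T\Delta_Jz-\Delta_J^Tv,\qquad q(\Delta)=-v^T\Delta_Jz+\tfrac{15}{32}\|\Delta_Jz\|^2-\|T\Delta\|^2. \tag{6}$$
The next two lemmas say that $q$ lies below the excess loss and has positive mean.

**Lemma 3.** *For every $D\in\mathcal S_\rho$, we have $f_y(D)-f_y(D^0)\ge q(D-D^0)$.*

**Lemma 4.** *For every $D\in\mathcal S_\rho$, we have $\mathbb E\,q(D-D^0)\ge\frac5{72}\theta\sigma^2\rho^2$.*

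We obtain the asymptotic result [1, Theorem 1], now for any closed class.

**Theorem 1.** *Let $\mathcal C\subseteq\mathcal D$ be closed and contain $D^0$. Under Assumptions 1–3, $f_{\mathcal P}|_{\mathcal C}$ has a local minimizer $D^*$ with $\|D^*-D^0\|_F<\rho$.*

*Proof.* By Lemmas 3 and 4, $f_{\mathcal P}>f_{\mathcal P}(D^0)$ on $\mathcal S_\rho$. Apply Lemma 1. ∎

### C. Sample Complexity for Dictionary Identifiability

McDiarmid's inequality [9] states the following. If a function $G$ of $L$ independent variables changes by at most $b$ when any one variable is changed, then $\Pr(G>\mathbb EG+b\sqrt{Lu/2})\le e^{-u}$ for all $u>0$. We apply it to the coefficients of $q$.

**Theorem 2.** *Suppose Assumptions 1–3 hold, $u>0$, and*
$$L\ge2000\,(1+u)\,\frac{p^2M_y^4}{(\rho s\sigma^2)^2}. \tag{7}$$
*Then, with probability at least $1-e^{-u}$, we have $F_Y>F_Y(D^0)$ on $\mathcal S_\rho$. On this event, for every closed $\mathcal C\subseteq\mathcal D$ containing $D^0$, the function $F_Y|_{\mathcal C}$ has a local minimizer $D^*$ with $\|D^*-D^0\|_F<\rho$.*

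*Proof.* Extend $z$ by zeros outside $J$ to $\tilde z\in\mathbb R^p$, and view $T$ as an $s\times mp$ matrix acting on $\operatorname{vec}\Delta$. Then $q(\Delta)=\langle Z,\Phi(\Delta)\rangle$, where
$$Z=\Big(-v\tilde z^T,\ \tfrac{15}{32}\rho\,\tilde z\tilde z^T,\ -\rho\,T^TT\Big),\qquad \Phi(\Delta)=\Big(\Delta,\ \frac{\Delta^T\Delta}{\rho},\ \frac{\operatorname{vec}\Delta\,(\operatorname{vec}\Delta)^T}{\rho}\Big).$$
If $\|\Delta\|_F=\rho$, then $\|\Phi(\Delta)\|_F\le\sqrt3\rho$.

To bound $Z$, note that (5) gives
$$M_y^2\ge\|Az+v\|^2=\|Az\|^2+2\lambda\|z\|_1+\|v\|^2\ge\tfrac34\|z\|^2+\|v\|^2 .$$
Hence
$$\|v\|\|z\|\le\frac{M_y^2}{\sqrt3},\qquad \|z\|^2\le\tfrac43M_y^2,\qquad \|T\|^2\le\Big(\tfrac{\sqrt5}2\|z\|+\|v\|\Big)^2\le\tfrac83M_y^2 .$$
Since $T$ has $s$ rows, $\|T^TT\|_F\le\sqrt s\,\|T\|^2$. As $\sqrt s\rho<1/14$, each component of $Z$ has Frobenius norm at most $M_y^2/\sqrt3$. Thus $\|Z\|_F\le M_y^2$.

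Let $\bar Z$ be the average of $Z$ over the samples, and let $G=\|\bar Z-\mathbb EZ\|_F$. Independence gives $\mathbb EG^2\le M_y^4/L$. Changing one sample changes $G$ by at most $2M_y^2/L$. So, with probability at least $1-e^{-u}$,
$$G\le\frac{M_y^2(1+\sqrt{2u})}{\sqrt L}\le M_y^2\sqrt{\frac{3(1+u)}L}.$$
On this event, Lemmas 3 and 4, Cauchy–Schwarz, and (7) give, for every $D\in\mathcal S_\rho$,
$$F_Y(D)-F_Y(D^0)\ge\langle\bar Z,\Phi(D-D^0)\rangle\ge\tfrac5{72}\theta\sigma^2\rho^2-\sqrt3\rho\,G\ge\Big(\tfrac5{72}-\tfrac3{\sqrt{2000}}\Big)\theta\sigma^2\rho^2>0.$$
Lemma 1 completes the proof. ∎

The main theorem of [1] is a special case.

**Corollary 1 ([1, Theorem 2]).** *Suppose Assumptions 1–3 hold, $u>0$, and $D^0\in\mathcal C$, where one of the following holds:*

- *$\mathcal C=\mathcal K^{N,1}$, $\nu=\sum_nm_np_n$, and $c_0=3$;*
- *$\mathcal C=\mathcal K^{2,r}$, $\nu=2r(m_1p_1+m_2p_2+1)$, and $c_0=9p$;*
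- *$\mathcal C={}^c\mathcal K^{N,r}$, $\nu=r\sum_nm_np_n$, and $c_0=rc$.*

*If $L\ge2$ satisfies*
$$\frac L{\log L}\ge15\,p^2(\nu\log c_0+u)\frac{M_y^4}{\big(\rho(\rho-\bar\lambda C_{\min})s\sigma^2\big)^2}, \tag{8}$$
*then, with probability at least $1-e^{-u}$, $F_Y|_{\mathcal C}$ has a local minimizer $D^*$ with $\|D^*-D^0\|_F<\rho$.*

*Proof.* Each set is closed by Lemma 1. In each case $\nu\log c_0\ge1$; in the third, this holds because $rc\ge\|D^0\|_F=\sqrt p\ge4$. Also $0<\rho-\bar\lambda C_{\min}<1/14$. Since $15\cdot14^2\log2>2000$, condition (8) implies (7). ∎

## IV. Identifiability in the Tractable LSR-DL Problems

### A. Regularization-based LSR Dictionary Learning

This formulation minimizes $F_Y+R$ over $\mathcal D$, where $R(D)=\lambda_1\sum_{n=1}^N\|D^{(n)}\|_{\mathrm{tr}}$ and $\lambda_1\ge0$. Each matrix $D^{(n)}$ is a fixed rearrangement of the entries of $D$ that has rank one when $D\in\mathcal K^{N,1}$.

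**Corollary 2.** *If $D^0\in\mathcal K^{N,1}$, then Theorems 1 and 2 also hold for $f_{\mathcal P}+R$ and $F_Y+R$.*

*Proof.* The trace norm dominates the Frobenius norm, with equality in rank one. Thus $R(D)\ge\lambda_1N\sqrt p=R(D^0)$ on $\mathcal D$. Adding $R$ preserves the strict inequalities on $\mathcal S_\rho$, so Lemma 1 applies. ∎

The sample condition here is (7). We make no comparison with the differently shaped condition in [1, Theorem 3].

### B. Factorization-based LSR Dictionary Learning

This formulation minimizes $F_Y\circ\Psi$ over tuples $(D_n^k)$ whose image lies in $\mathcal D$. When $N\ge3$ and $r\ge2$, the terms of (1) must also have norm at most $c$. (The displayed factorized loss in [1] omits the factor $\frac12$, but the analysis there treats it as $F_Y\circ\Psi$, as we do.) The next result contains [1, Theorem 4].

**Corollary 3.** *Let $D^0$ be the image of a feasible tuple. Then $f_{\mathcal P}\circ\Psi$ has a local minimizer whose image is within distance $\rho$ of $D^0$. Under (7), and hence under (8), the same holds for $F_Y\circ\Psi$ with probability at least $1-e^{-u}$.*

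*Proof.* The map $\Psi$ sends the feasible tuples continuously onto one of the three closed sets of Lemma 1. Every feasible preimage of the local minimizer from Theorem 1 or 2 is therefore a local minimizer. ∎

### C. Discussion

Condition (7) contains no parameter count. This is consistent with the minimax bound for Kronecker dictionaries in [10, Theorem 1], which grows with $\sum_nm_np_n$. That bound is also proportional to the noise variance per coordinate, and the present assumptions force $\tau^2\le\lambda^2/m$. Theorem 2 shows that the guarantee of [1] does not require tensor structure. It does not rule out better guarantees that use this structure.

## V. Conclusion

We proved local identifiability of LSR dictionaries from a quadratic lower bound on the loss, a computation of its mean, and one concentration inequality. The proof retains the hypotheses of [1] and needs fewer samples. It also gives a finite-sample guarantee for the closure of $\mathcal K^{N,r}$, for which [1] has only an asymptotic result when $N\ge3$ and $r\ge2$. We leave open how much low separation rank can reduce the requirement (7).

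## Appendix: Proofs of Lemmas

Throughout, $\Delta=D-D^0$ has columns $\delta_j$.

**Proof of Lemma 1.** A Kronecker product of norm at most $c$ can be written with all factors of norm at most $c^{1/N}$. Hence ${}^c\mathcal K^{N,r}$ is the intersection of $\mathcal D$ with the image under $\Psi$ of a product of closed balls, and so it is compact.

The other two sets have this form with $c=\sqrt p$. This is immediate for $r=1$. For $N=2$, expand the first factors in an orthonormal basis of their span. This writes $D$ as a sum of at most $r$ mutually orthogonal Kronecker products, each of norm at most $\|D\|_F=\sqrt p$.

By comparison with $w=0$, the minimum defining $f_y$ can be restricted to $\|w\|_1\le M_y^2/(2\lambda)$. There the objective is Lipschitz in $D\in\mathcal D$, uniformly in $w$ and in $\|y\|\le M_y$. Both risks are therefore continuous.

For part 2, minimize $F$ over the compact set $\{D\in\mathcal C:\|D-D^0\|_F\le\rho\}$. A minimizer has value at most $F(D^0)$, so it is not on $\mathcal S_\rho$. It is thus a local minimizer on $\mathcal C$. ∎

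**Proof of Lemma 2.** Let $|I|\le s$ and $j\notin I$. Since $\|D^0_I\|\le\sqrt5/2$ and $\|\Delta_I\|_F^2+\|\delta_j\|^2\le\rho^2$,
$$\|D_I^Td_j-(D_I^0)^Td_j^0\|=\|\Delta_I^Td_j+(D^0_I)^T\delta_j\|\le\|\Delta_I\|_F+\tfrac{\sqrt5}2\|\delta_j\|\le\tfrac32\rho .$$
With (4) and $\mu\le1/4$, this gives
$$\mu':=\mu_s(D)\le\mu+\tfrac32\sqrt s\rho\le\mu+\tfrac3{28}(1-2\mu)<\tfrac13 .$$
By (3), the vector $e=y-D_Jx=\epsilon-\Delta_Jx$ satisfies
$$\|e\|\le M_\epsilon+\rho M_x\le\lambda(1-2\mu-10\sqrt s\rho)\le\lambda(1-2\mu').$$

Write the minimizer of $\psi_D$ as $x+h$, so that $D_J^TD_Jh=D_J^Te-\lambda\omega$. Reading this equation at a coordinate where $|h_j|$ is largest gives
$$(1-\mu')\|h\|_\infty\le\|e\|+\lambda\le2\lambda(1-\mu').$$
Thus $\|h\|_\infty\le2\lambda<\underline x$, and $x+h$ has sign vector $\omega$. Its residual $e-D_Jh$ satisfies $D_J^T(e-D_Jh)=\lambda\omega$, and for $j\notin J$,
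$$|d_j^T(e-D_Jh)|\le\|e\|+2\lambda\mu'\le\lambda .$$
These are the subgradient optimality conditions for the convex problem defining $f_y(D)$. So $x+h$, extended by zeros, solves that problem, and $f_y(D)=\psi_D(x+h)$. ∎

**Proof of Lemma 3.** We have $y-D_Jz=v-\Delta_Jz$ and $A^Tv=\lambda\omega$. Lemma 2 gives $\psi_{D^0}(z)=f_y(D^0)$. Therefore
$$\psi_D(z)=f_y(D^0)-v^T\Delta_Jz+\tfrac12\|\Delta_Jz\|^2,\qquad \nabla\psi_D(z)=T\Delta+\Delta_J^T\Delta_Jz .$$
By Lemma 2, the Hessian of $\psi_D$ is at least $\frac23I$. Completing the square gives
$$f_y(D)=\min\psi_D\ge\psi_D(z)-\tfrac34\|\nabla\psi_D(z)\|^2\ge\psi_D(z)-\|T\Delta\|^2-3\rho^2\|\Delta_Jz\|^2,$$
where the last step uses $\frac34\|g+g'\|^2\le\|g\|^2+3\|g'\|^2$. Finally, $3\rho^2\le3/196<1/32$. ∎

**Proof of Lemma 4.** Let $H=(A^TA)^{-1}$, so that $0\prec H\preceq\frac43I$. Put $t=\lambda H\omega$ and $\xi=(I-AHA^T)\epsilon$. Solving $A^T(y-Az)=\lambda\omega$ gives
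$$z=x+HA^T\epsilon-t,\qquad v=\xi+At .$$
Assumptions 1 and 2 and the identity $(I-AHA^T)A=0$ give
$$\mathbb E_J\xi z^T=\mathbb E_J\xi t^T=0,\qquad \mathbb E_J\xi\xi^T\preceq\tau^2I,\qquad \mathbb E_Jtt^T=\lambda^2H^2,$$
$$K:=\mathbb E_Jtz^T=\lambda H(aI-\lambda H),\qquad \mathbb E_Jzz^T=\sigma^2I-2\lambda aH+\lambda^2H^2+\tau^2H .$$
By (3) and (4), we have $\lambda H\preceq\frac a3I\preceq\frac\sigma3I$ and $\lambda^2H+\tau^2I\preceq2\lambda aI$. All these matrices are polynomials in $H$, so
$$K\succeq0,\qquad \mathbb E_Jtt^T\preceq\tfrac19\sigma^2I,\qquad \tfrac49\sigma^2I\preceq(\sigma I-\lambda H)^2\preceq\mathbb E_Jzz^T\preceq\sigma^2I. \tag{9}$$

Let $W=A^T\Delta_J$, the principal submatrix of $(D^0)^T\Delta$ indexed by $J$. Both dictionaries have unit columns, so the diagonal entries of $W$ are $-\frac12\|\delta_j\|^2\le0$. An index lies in $J$ with probability $\theta$, and two distinct indices do so with probability at most $\theta^2$. Writing $\gamma=\|(D^0)^TD^0-I\|_F$, we get
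$$\mathbb E\|\Delta_J\|_F^2=\theta\rho^2,\qquad \mathbb E\|\operatorname{off}(W)\|_F^2\le\theta^2\|D^0\|^2\rho^2,\qquad \mathbb E\|A^TA-I\|_F^2\le\theta^2\gamma^2. \tag{10}$$
Adding the diagonal, and using $\rho<1/14$ and $\theta\|D^0\|^2\le1/16$,
$$\mathbb E\|W\|_F^2\le\theta\rho^2\big(\tfrac14\rho^2+\tfrac1{16}\big)\le\tfrac1{15}\theta\rho^2 .$$
We now bound the three terms of $q$.

*The positive term.* By (9) and (10), $\mathbb E\|\Delta_Jz\|^2\ge\frac49\theta\sigma^2\rho^2$.

*The negative term.* We have $T\Delta=(Wz-W^Tt)-\Delta_J^T\xi$, and the cross moment of the two parts vanishes given $J$. By (9) and the triangle inequality in $L^2$,
$$\mathbb E_J\|T\Delta\|^2\le\big(\sigma+\tfrac\sigma3\big)^2\|W\|_F^2+\tau^2\|\Delta_J\|_F^2 .$$
Hence
$$\mathbb E\|T\Delta\|^2\le\big(\tfrac{16}{135}+\tfrac1{256}\big)\theta\sigma^2\rho^2\le\tfrac18\theta\sigma^2\rho^2 .$$

*The linear term.* The diagonal of $W$ is nonpositive and that of $K$ is nonnegative, so
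$$\mathbb E_J\,v^T\Delta_Jz=\langle W,K\rangle\le\|\operatorname{off}(W)\|_F\,\|\operatorname{off}(K)\|_F .$$
In the identity
$$K-\lambda(a-\lambda)I=\lambda\,(aI-\lambda I-\lambda H)\,H\,(I-A^TA),$$
the factor $aI-\lambda I-\lambda H$ lies between $0$ and $aI$. Thus $\|\operatorname{off}(K)\|_F\le\frac43\lambda a\|A^TA-I\|_F$. Cauchy–Schwarz, (10), the bound $4\|D^0\|\le(\|D^0\|+1)^2$, and (2) now give
$$\mathbb E\,v^T\Delta_Jz\le\tfrac43\lambda a\,\theta^2\|D^0\|\,\gamma\rho\le\tfrac1{72}\theta\sigma^2\rho\,\bar\lambda C_{\min}\le\tfrac1{72}\theta\sigma^2\rho^2 .$$

Substituting the three bounds into (6) yields
$$\mathbb E\,q(\Delta)\ge\Big(\tfrac{15}{32}\cdot\tfrac49-\tfrac18-\tfrac1{72}\Big)\theta\sigma^2\rho^2=\tfrac5{72}\theta\sigma^2\rho^2. \qquad ∎$$
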